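\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,algorithm,algpseudocode}
\usepackage[round]{natbib}

\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{assum}{Assumption}
\newtheorem{defn}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tran}{^{\mathsf T}}
\newcommand{\ba}{\bm{a}}
\newcommand{\bc}{\bm{c}}
\newcommand{\be}{\bm{e}}
\newcommand{\bg}{\bm{g}}
\newcommand{\bs}{\bm{s}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bw}{\bm{w}}
\newcommand{\by}{\bm{y}}
\newcommand{\bz}{\bm{z}}
\newcommand{\tw}{\widetilde{\bm{w}}}
\newcommand{\tg}{\widetilde{\bm{g}}}
\newcommand{\hw}{\widehat{\bm{w}}}
\newcommand{\ws}{\bm{w}^{\star}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\Proj}{\mathrm{Proj}}
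\newcommand{\Conv}{\mathrm{Conv}}

\title{A Midpoint Proof of Linear Convergence for Quantized SVRG}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the stochastic variance-reduced gradient method (SVRG) when parameters and snapshot gradients are rounded to shrinking grids with a fixed number of bits. We give a short proof of the linear rate stated by Ghadikolaei and Magn\'usson, with a smaller contraction factor and a step-size range three times as wide. One use of convexity at a midpoint replaces the usual chain of variance estimates. The original statement needs two corrections. The local functions must be convex, and the rate applies to the output of an epoch before it undergoes the gradient-norm acceptance test. That test can simply be removed. A family of quadratic examples shows that the statement is false if either correction is omitted. For the unchanged algorithm and assumptions, we prove linear convergence with a weaker factor.
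\end{abstract}

\section{Introduction}
When a model is trained over a wireless or edge network, moving a vector between two nodes may cost more than computing it. It is therefore useful to know that an algorithm keeps its convergence rate when its messages are shortened, and to have a proof that shows which parts of the algorithm are responsible.

We consider a master node and $N$ workers that minimize an average of smooth functions by SVRG \citep{JZ13}. Quantized versions of this method compress the gradients \citep{QSGD}, the parameters \citep{HALP}, or both \citep{YWH18}. Our subject is the version of \citet{GM20}, whose grids shrink with the norm of the full gradient. Their main theorem, the second proposition of their Section~3, gives an explicit contraction factor $\sigma_k<1$ per epoch for a fixed bit budget. They first treat fixed grids, and then add a memory unit that rejects any new snapshot with a larger gradient norm, which keeps consecutive snapshots close. Their proofs are deferred to an extended version that we have not seen, so we compare our argument with the standard one.

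The closest earlier analyses are those of \citet{JZ13} and \citet{HALP}. The main step in the former is a bound on the second moment of the search direction. One subtracts from each local function its tangent at the minimizer, proves a co-coercivity lemma for these auxiliary functions, splits the direction through the local gradients at the minimizer, and recombines the pieces by Young's inequality. The recent short exposition of \citet{Lodhi26} takes the same route. From \citet{JZ13} we keep the summation of squared distances over an epoch. From \citet{HALP} we take the idea that a saturating grid only has to cover the minimizer.

In this paper, we obtain the second-moment bound from a single chain of inequalities, with no auxiliary functions, no co-coercivity lemma, and no splitting. We push the iterate and the snapshot in opposite random directions, in such a way that their midpoint is not random. The SVRG direction then appears as the linear term of the smoothness inequality. For one deterministic function, the underlying midpoint inequality is classical \citep[Theorem~2.1.5]{Nes04}; we do not know of an earlier use of this randomized form. The rate follows directly, without a fixed-grid result, a memory unit, or any bound on the movement of the iterates.

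We do not prove the theorem of \citet{GM20} word for word, because in that form it is false. It does not require the local functions to be convex, and it measures progress after the rejection step. Each of these is enough for a counterexample. With the two points corrected, we prove the theorem for its whole parameter range and with better constants.

Section~\ref{sec:model} fixes the model, Section~\ref{sec:main} states the convergence results, Section~\ref{sec:examples} gives the counterexamples, and Section~\ref{sec:concl} concludes. Appendix~\ref{app:main} contains the whole proof of the main theorem. Appendix~\ref{app:rest} deals only with the uncorrected statement.

\emph{Notation:} Vectors are bold, $\|\cdot\|$ is the Euclidean norm, and $[N]=\{1,\dots,N\}$. We write $\Conv$ for the convex hull and $\Proj(\bw,\calS)$ for the point of a closed convex set $\calS$ nearest to $\bw$.

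\section{System Model}\label{sec:model}
\subsection{Problem Statement and Algorithm Model}
Worker $i\in[N]$ holds a differentiable function $f_i\colon\R^d\to\R$ with gradient $\bg_i$. The aim is to minimize $f=\frac1N\sum_{i\in[N]}f_i$, whose gradient is $\bg$.

\begin{assum}\label{as:smooth}
The function $f$ is $\mu$-strongly convex, and every $\bg_i$ is $L$-Lipschitz.
\end{assum}

\begin{assum}\label{as:convex}
Every $f_i$ is convex.
\end{assum}

\citet{GM20} state only Assumption~\ref{as:smooth}. Assumption~\ref{as:convex} is the usual one for SVRG and holds in their experiments.

Let $\ws$ be the minimizer and $h(\bw):=f(\bw)-f(\ws)$. We use two textbook consequences of Assumption~\ref{as:smooth} \citep{Nes04}: for all $\bw$ and $\bs$,
\begin{gather}
f_i(\bw+\bs)\le f_i(\bw)+\bg_i(\bw)\tran\bs+\tfrac L2\|\bs\|^2, \label{eq:smooth}\\
\tfrac\mu2\|\bw-\ws\|^2\le h(\bw)\le \bg(\bw)\tran(\bw-\ws). \label{eq:convex}
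\end{gather}
Averaging \eqref{eq:smooth} over $i$ with $\bs=-\bg(\bw)/L$ gives
\begin{equation}\label{eq:grad}
\|\bg(\bw)\|^2\le 2Lh(\bw).
\end{equation}

Algorithm~\ref{alg} is the adaptive-grid method of \citet{GM20}; its quantizer $q$ and grids $\calR$ are defined below. Epoch $k$ starts at the snapshot $\tw_k$ and produces a candidate $\hw_{k+1}$. We consider three acceptance rules:
\begin{itemize}
\item[(A)] always accept, so that there is no memory unit;
\item[(F)] accept if $f(\hw_{k+1})\le f(\tw_k)$;
\item[(G)] accept if $\|\bg(\hw_{k+1})\|\le\|\bg(\tw_k)\|$, as in \citet{GM20}.
\end{itemize}

\begin{algorithm}[t]
\caption{SVRG with adaptive quantization grids}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Inputs:} initial point $\tw_1$, epoch length $T$, step sizes $\alpha_k>0$, bit budget $b$
\For{$k=1,2,\dots$}
\State $\tg_k\gets\bg(\tw_k)$, \quad $r_k\gets2\|\tg_k\|/\mu$, \quad $\bw_{k,0}\gets\tw_k$
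\State $\calR_{w,k}\gets\calR(\tw_k,r_k)$, \quad $\calR_{i,k}\gets\calR(\bg_i(\tw_k),Lr_k)$ for $i\in[N]$
\For{$t=1,\dots,T$}
\State Draw a uniform $\xi\in[N]$
\State $\bu_{k,t}\gets\bw_{k,t-1}-\alpha_k\big(\bg_\xi(\bw_{k,t-1})-q(\bg_\xi(\tw_k);\calR_{\xi,k})+\tg_k\big)$
\State $\bw_{k,t}\gets q(\bu_{k,t};\calR_{w,k})$
\EndFor
\State Draw a uniform $\zeta\in\{0,\dots,T-1\}$ and set $\hw_{k+1}\gets\bw_{k,\zeta}$
\State $\tw_{k+1}\gets\hw_{k+1}$ if the candidate is accepted, and $\tw_{k+1}\gets\tw_k$ otherwise
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Quantization}
Each quantized vector uses $b$ bits, where $b/d$ is a positive integer. Put $M:=2^{b/d}-1$.

\begin{defn}[Grid and Quantizer]
The grid $\calR=\calR(\bc,r)$ is the product of $d$ sets of $M+1$ equally spaced points, the $j$th of which runs from $c_j-r$ to $c_j+r$. Its \emph{box} is $\Conv(\calR)$. Given $\bu$, let $\bar\bu=\Proj(\bu,\Conv(\calR))$. Using fresh randomness, $q(\bu;\calR)$ returns a vertex of a grid cell containing $\bar\bu$, drawn from any distribution with mean $\bar\bu$. For $r=0$ it returns $\bc$.
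\end{defn}

Inside the box, this is the unbiased random quantizer of \citet{GM20}. Outside the box, where no quantizer can be unbiased, it saturates as in \citet{HALP}. Each coordinate of the output ranges over an interval of length $2r/M$, so its variance is at most $r^2/M^2$. Thus
\begin{equation}\label{eq:quant}
\E\,q(\bu;\calR)=\bar\bu,\qquad \E\|q(\bu;\calR)-\bar\bu\|^2\le dr^2/M^2 .
\end{equation}

\section{Main Results}\label{sec:main}
We first state the second-moment bound, then the contraction over one epoch, and then the theorem of \citet{GM20}. Throughout,
\[
\Delta_k:=\E\,h(\tw_k),\qquad \omega:=\frac{4Ld}{\mu\,(2^{b/d}-1)^2}.
\]

\begin{lem}\label{lem:mid}
Let Assumptions~\ref{as:smooth} and~\ref{as:convex} hold. Fix $\bw,\tw\in\R^d$, let $\xi$ be uniform on $[N]$, and put $\bv=\bg_\xi(\bw)-\bg_\xi(\tw)+\bg(\tw)$. Then $\E\|\bv\|^2\le4L\big(h(\bw)+h(\tw)\big)$.
\end{lem}

This inequality is due to \citet{JZ13}. Our contribution is its proof by the midpoint argument.

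\begin{prop}\label{prop:main}
Let Assumptions~\ref{as:smooth} and~\ref{as:convex} hold, and let $\alpha_k<1/(2L)$. For all $T$ and $b$, and under any acceptance rule,
\[
\E\big[h(\hw_{k+1})\mid\tw_k\big]\le\rho_k\,h(\tw_k),
\qquad
\rho_k:=\frac{\frac1T+2\mu L\alpha_k^2+\omega(1+L^2\alpha_k^2)}{\mu(\alpha_k-2L\alpha_k^2)} .
\]
\end{prop}

As $b\to\infty$, the factor $\rho_k$ tends to that of \citet{JZ13} for unquantized SVRG. In the numerator, the downlink costs $\omega$ and the uplink costs $\omega L^2\alpha_k^2$.

\begin{cor}[Theorem of Ghadikolaei and Magn\'usson, corrected]\label{cor:main}
Let Assumptions~\ref{as:smooth} and~\ref{as:convex} hold. Suppose that $\alpha_k<1/(6L)$ and
\begin{equation}\label{eq:hyp}
\frac bd\ge\left\lceil\log_2\left(1+\sqrt{\frac{4Ld(1+3L^2\alpha_k^2)}{\mu^2\alpha_k(1-6L\alpha_k)}}\right)\right\rceil,
\quad
T>\frac1{\mu\alpha_k(1-6L\alpha_k)-\omega(1+3L^2\alpha_k^2)} .
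\end{equation}
Then
\[
\rho_k\le\sigma_k:=\frac{\frac1T+3\mu L\alpha_k^2+\omega(1+3L^2\alpha_k^2)}{\mu(\alpha_k-3L\alpha_k^2)}<1 .
\]
Under each of the three rules, $\E\,h(\hw_{k+1})\le\sigma_k\Delta_k$. Under rules {\rm(A)} and {\rm(F)},
\[
\Delta_{k+1}\le\sigma_k\Delta_k .
\]
\end{cor}

The conditions on $\alpha_k$, $b$ and $T$, and the factor $\sigma_k$, are exactly those of \citet{GM20}. Their rate is therefore attained with no memory unit at all. Section~\ref{sec:examples} shows that the last inequality can fail under rule (G), and also without Assumption~\ref{as:convex}. The following weaker bounds hold in those cases.

\begin{prop}\label{prop:literal}
Let Assumption~\ref{as:smooth} hold, use rule {\rm(G)}, and put $\kappa=L/\mu$. If Assumption~\ref{as:convex} holds and $\alpha_k<1/(2L)$, then $\Delta_{k+1}\le\kappa\rho_k\Delta_k$. Without Assumption~\ref{as:convex}, if $\alpha_k<\mu/(2L^2)$, then
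\[
\Delta_{k+1}\le\kappa\,\frac{\frac1T+2L^2\alpha_k^2+\omega(1+L^2\alpha_k^2)}{\mu\alpha_k-2L^2\alpha_k^2}\,\Delta_k .
\]
\end{prop}

The last factor is below $1/2$ when $\alpha_k=1/(16\kappa^2L)$, $T\ge128\kappa^4$ and $M^2\ge1024\kappa^5d$. So the qualitative conclusion of \citet{GM20} is correct for their algorithm and under their assumption: $O(1+\log(\kappa d))$ bits per coordinate give linear convergence. For unquantized SVRG with nonconvex local functions, see \citet{AY16}.

\section{Counterexamples}\label{sec:examples}
\subsection{Settings}
Fix a step size $\alpha_1=\alpha\in(0,1/12)$ and a number $\theta\in(0,1)$, and put $\varepsilon=\alpha(1-\theta)/5$. Let $N=2n$ and $d=n+1$, and let $\ba_1,\dots,\ba_N$ be the standard basis vectors of $\R^n$ and their negatives. For $\bw=(x,\by)\in\R\times\R^n$ and $c\in\{\varepsilon,1\}$, define
\[
f_i(x,\by)=\tfrac12\big(\varepsilon^2x^2+\|\by\|^2\big)-c\,x\,\ba_i\tran\by .
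\]
Then $f=h=\frac12(\varepsilon^2x^2+\|\by\|^2)$. Assumption~\ref{as:smooth} holds with $\mu=\varepsilon^2$ and $L=2$, so $\alpha<1/(6L)$. If $c=\varepsilon$, then $f_i=\frac12\|\by-\varepsilon x\ba_i\|^2$, and Assumption~\ref{as:convex} holds too. We start at $\tw_1=(1,\bm0)$.

\subsection{Results and Discussions}
\begin{prop}\label{prop:counter}
Let $M\ge5\sqrt d/(c\varepsilon)$. Suppose that $c=\varepsilon$ and rule {\rm(G)} is used, or that $c=1$ and any of the three rules is used. Then
\[
\Delta_2\ge\theta^2(1-T/N)\,\Delta_1 .
\]
The same bound holds if the first epoch is rerun until a candidate is accepted.
\end{prop}

Choose $\theta$ close to $1$, and then take $T$, $N$ and $b$ large, in that order. The conditions \eqref{eq:hyp} hold and $\sigma_1$ is as close as we wish to $6\alpha/(1-6\alpha)<1$, while the lower bound on $\Delta_2/\Delta_1$ is as close as we wish to $1$. For a numerical instance, take $\alpha=1/100$, $\theta=1/2$, $T=10^{10}$, $N=2T$ and $b/d=45$. Then $\sigma_1<0.09$, but $\Delta_2\ge\Delta_1/8$.

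The case $c=1$ shows that Assumption~\ref{as:convex} cannot be dropped from Corollary~\ref{cor:main}. The case $c=\varepsilon$ shows that its last inequality does not extend to rule (G). In that case, progress along the flat direction $x$ creates sampling noise in the steep directions $\by$. The noise costs little in objective value, but it dominates the gradient, so rule (G) discards good candidates. These examples are very ill-conditioned and do not conflict with the experiments of \citet{GM20}.

\section{Conclusions}\label{sec:concl}
Linear convergence of SVRG on shrinking grids follows from convexity at one midpoint and from the fact that the parameter grid covers the minimizer. For convex local functions, this gives the rate of \citet{GM20} with better constants and without their memory unit. If the gradient-norm test is kept, that rate can fail, but linear convergence with a fixed bit budget still holds for more conservative parameters.

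\appendix
\section{Proof of the Main Theorem}\label{app:main}

\begin{proof}[Proof of Lemma~\ref{lem:mid}]
Put $\bs=\bv/(2L)$. The points $\bw-\bs$ and $\tw+\bs-\E\bs$ depend on $\xi$, but their midpoint $\bm m$ does not. Hence $\E f_\xi(\bm m)=f(\bm m)\ge f(\ws)$. By convexity of $f_\xi$ and then \eqref{eq:smooth},
\begin{align*}
2f(\ws)&\le\E\big[f_\xi(\bw-\bs)+f_\xi(\tw+\bs-\E\bs)\big]\\
&\le f(\bw)+f(\tw)-\E[\bv\tran\bs]+L\,\E\|\bs\|^2
\;=\;f(\bw)+f(\tw)-\frac{\E\|\bv\|^2}{4L}.
\end{align*}
In the second line, the linear terms were collected using $\E[\bg_\xi(\tw)\tran\E\bs]=\E[\bg(\tw)\tran\bs]$, and the quadratic terms using $\E\|\bs-\E\bs\|^2\le\E\|\bs\|^2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
Condition on $\tw_k$ and drop the epoch index. By \eqref{eq:convex} and the Cauchy--Schwarz inequality, $\|\tw-\ws\|\le2\|\tg\|/\mu=r$. So $\ws$ lies in the box of $\calR_w$, and projection onto that box does not increase the distance to $\ws$.

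Condition further on $\bw=\bw_{t-1}$. Then $\bu_t=\bw-\alpha\bv+\alpha\be$, where $\bv$ is as in Lemma~\ref{lem:mid} and $\be$ is the error in rounding $\bg_\xi(\tw)$. That vector lies in the box of its grid, so by \eqref{eq:quant} the error $\be$ has mean zero given $\xi$, and $\E\|\be\|^2\le L^2dr^2/M^2$. With $\eta:=(1+L^2\alpha^2)dr^2/M^2$,
\begin{align*}
\E\|\bw_t-\ws\|^2&\le\E\|\bu_t-\ws\|^2+dr^2/M^2\\
&\le\E\|\bw-\alpha\bv-\ws\|^2+\eta\\
&\le\|\bw-\ws\|^2-2\alpha h(\bw)+4L\alpha^2\big(h(\bw)+h(\tw)\big)+\eta .
\end{align*}
The first line uses \eqref{eq:quant} and the projection property. The last uses $\E\bv=\bg(\bw)$, \eqref{eq:convex} and Lemma~\ref{lem:mid}.

Take expectations over the epoch and average over $t=1,\dots,T$. The distances telescope, and $\frac1T\sum_t\E h(\bw_{t-1})=\E h(\hw)$. Therefore
\[
2(\alpha-2L\alpha^2)\,\E h(\hw)\le\frac{\|\tw-\ws\|^2}{T}+4L\alpha^2h(\tw)+\eta .
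\]
By \eqref{eq:convex}, $\|\tw-\ws\|^2\le\frac2\mu h(\tw)$. By \eqref{eq:grad}, $r^2\le8Lh(\tw)/\mu^2$, so $\eta\le\frac2\mu\,\omega(1+L^2\alpha^2)h(\tw)$. Substituting these two bounds gives $\E h(\hw)\le\rho\,h(\tw)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
Comparing numerators and denominators gives $\rho_k\le\sigma_k$. Let $D$ be the denominator in the condition on $T$ in \eqref{eq:hyp}. The condition on $b$ says that $D\ge0$. Since $T$ is finite, the two conditions together say that $1/T<D$, which rearranges to $\sigma_k<1$. Now take expectations in Proposition~\ref{prop:main}, and note that $h(\tw_{k+1})\le h(\hw_{k+1})$ under rules (A) and (F).
\end{proof}

\section{Proofs Concerning the Uncorrected Statement}\label{app:rest}

\begin{proof}[Proof of Proposition~\ref{prop:literal}]
Rule (G) keeps the point with the smaller gradient norm. The standard bound $2\mu h\le\|\bg\|^2$ for strongly convex functions and \eqref{eq:grad} give
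\[
2\mu h(\tw_{k+1})\le\|\bg(\tw_{k+1})\|^2\le\|\bg(\hw_{k+1})\|^2\le2Lh(\hw_{k+1}).
\]
Together with Proposition~\ref{prop:main}, this proves the first claim.

Assumption~\ref{as:convex} entered only through Lemma~\ref{lem:mid}. Without it, put $\bz=\bg_\xi(\tw)-\bg_\xi(\ws)$ and use the classical splitting $\bv=\big(\bg_\xi(\bw)-\bg_\xi(\ws)\big)-(\bz-\E\bz)$. The Lipschitz condition and \eqref{eq:convex} yield
\[
\E\|\bv\|^2\le2L^2\big(\|\bw-\ws\|^2+\|\tw-\ws\|^2\big)\le4\kappa L\big(h(\bw)+h(\tw)\big).
\]
Using this in place of Lemma~\ref{lem:mid} in the proof of Proposition~\ref{prop:main} gives the second claim.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:counter}]
We have $\tg_1=(\varepsilon^2,\bm0)$, $\Delta_1=\varepsilon^2/2$ and $r_1=2$. The parameter box is $[-1,3]\times[-2,2]^n$, and its interior contains
\[
\calS=\{(x,\by):|x|\le\theta,\ \|\by\|\le c\varepsilon\}.
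\]
Without quantization, an inner step with worker $i$ would send $(x,\by)$ to
\[
x_i=(1-\alpha\varepsilon^2)x+\alpha c\,\ba_i\tran\by,\qquad
\by_i=(1-\alpha)\by+\alpha c(x-1)\ba_i .
\]

We claim that, from any $(x,\by)$, at most one worker can bring the quantized iterate into $\calS$. Suppose that worker $i$ does so. A saturated coordinate would end on the boundary of the box, so no coordinate saturates. The two roundings then move the point by at most $(4+8\alpha)\sqrt d/M\le c\varepsilon$. Hence
\begin{equation}\label{eq:land}
|x_i|\le\theta+\varepsilon,\qquad\|\by_i\|\le2c\varepsilon .
\end{equation}
Suppose that \eqref{eq:land} also holds for some $j\ne i$. Since $\|\ba_i-\ba_j\|\ge1$, we get $\alpha c|x-1|\le\|\by_i-\by_j\|\le4c\varepsilon$. It follows that $(1-\alpha)\|\by\|\le\|\by_i\|+\alpha c|x-1|\le6c\varepsilon$, so $\|\by\|\le7\varepsilon$. Using $\alpha<1/12$ and $1=\theta+5\varepsilon/\alpha$, we obtain
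\[
x_i\ge(1-\alpha\varepsilon^2)\Big(1-\frac{4\varepsilon}\alpha\Big)-7\alpha\varepsilon
\ge1-\frac{4\varepsilon}\alpha-\varepsilon
=\theta+\frac\varepsilon\alpha-\varepsilon>\theta+\varepsilon .
\]
This contradicts \eqref{eq:land} and proves the claim.

Since $\tw_1\notin\calS$, the claim gives $\Pr(\hw_2\in\calS)\le1/N$, and hence $\Pr(\tw_2\in\calS)\le1/N$. The candidate with $\zeta=0$ is always accepted, so acceptance has probability at least $1/T$. If the epoch is rerun until acceptance, we therefore still have $\Pr(\tw_2\in\calS)\le T/N$.

It remains to check that $h(\tw_2)\ge\theta^2\Delta_1$ whenever $\tw_2=(x,\by)\notin\calS$. If $c=1$, then $|x|>\theta$ or $\|\by\|>\varepsilon$, and either suffices. If $c=\varepsilon$, then rule (G) ensures $\|\by\|\le\|\bg(\tw_2)\|\le\varepsilon^2=c\varepsilon$, which forces $|x|>\theta$.
\end{proof}

\end{document}
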